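# Reweighted Scenario Games: Log-Free Sample Complexity for Monotone Games with Shared Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario game averages the players' costs over $S$ samples and imposes the constraints of those same samples. We ask whether its equilibrium is reliable on unseen scenarios. With equal weights it need not be: in one strongly convex planar problem, the violation probability is eventually equal to one. We show that a small random change of the weights repairs this. Consider any monotone game with compact convex strategy sets of total dimension $d$, bounded costs, and feasible shared convex constraints. For every distribution, at fixed confidence and perturbation size, the least-norm variational equilibrium has violation probability $O(d/S)$. Its cost estimates have error $O(\sqrt{d/S})$, and no deviation obeying the sampled constraints gains more than $O(\sqrt{d/S})$ in expected cost. The bounds contain no Lipschitz constant, condition number, VC dimension, or logarithm of $S$. For smooth games, convex in each player's own variable, monotonicity and shared constraints can be dropped. The bounds then hold at all regular equilibria, with $d+\log K$ in place of $d$, if every weighted scenario game has at most $K$ of them. Weights within $\eta$ of one cost a factor $\log(2/\eta)$ in violation probability, and this factor is necessary. The proof uses the polynomial method to delete a constant fraction of the scenarios.

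## I. Introduction

Players who share an uncertain environment often know it only through data. Two methods turn such data into a deterministic problem. Sample average approximation (SAA) replaces expected costs by empirical means [2]. The scenario approach replaces a chance constraint by its sampled instances [3]. For a convex program with $d$ variables and a fixed objective, $O((d+\log(1/\delta))/\epsilon)$ scenarios give violation probability at most $\epsilon$ with confidence $1-\delta$, whatever the distribution [4].

Li et al. [1] combine the two methods in a *scenario game* and solve it by a consensus ADMM. Their aim is to obtain both accurate costs and the scenario feasibility guarantee from convexity, monotonicity and bounded costs alone. The obstacle is that scenario theory needs the solution to be determined by a few samples. Once costs are averaged, every sample influences the solution. Proposition 1 of [1] asserts the bound of [4] on the whole sampled feasible set. We show that, without further assumptions, it can fail even at the equilibrium.

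We recover the intended guarantees by changing only the weights in the sample average. The paper makes three contributions.

1. For monotone games with shared convex constraints, we prove distribution-free bounds on violation probability, cost error and the gain from deviating. Their order is $d/S$ for the first and $\sqrt{d/S}$ for the other two. They extend to the regular equilibria of smooth nonmonotone games with player-specific constraints, provided the number of such equilibria is bounded.
2. We show that equal weights can fail completely, and we determine the exact order of the worst-case violation probability as the weights approach equality.
3. We prove a deletion inequality for arbitrary smooth equations that depend affinely on random weights. It plays the role that support constraints play in scenario theory.

## II. Related Work

### A. The Scenario Approach for Games

Paccagnan and Campi [5] extend scenario guarantees to uniquely solvable variational and quasi-variational inequalities. Sets of equilibria and deviations from equilibrium are treated in [6], [7]. These results count the samples that support a solution, and they become vacuous when all samples do. The same holds for stable sample compression [8], [9]. From [8] we borrow the idea of dividing the sample into $O(d)$ blocks to avoid a logarithm.

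### B. Sample Average Approximation

Chen and Luedtke [10] identify the sampled objective as the reason that scenario theory does not apply to SAA. They obtain feasibility bounds for two-stage linear programs that also depend on the size of the second stage. Liu [11] treats chain-structured constraints and convex problems with interior solutions. Lam and Li [12] obtain a sample size of order $(d_{\mathrm{VC}}\log(1/\epsilon)+\log(1/\delta))/\epsilon$. For general convex constraints, the VC dimension $d_{\mathrm{VC}}$ can be infinite already in the plane.

On the cost side, Feldman [13] shows that an empirical minimizer of bounded convex losses can fail to generalize in dimension two. Carmon, Livni and Yehudayoff [14] give nearly sharp bounds under a Lipschitz assumption. Both works concern optimization. In a game, a player's cost need not be convex in the joint decision.

### C. Random Weights and the Polynomial Method

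Random weights are familiar from the Bayesian and weighted likelihood bootstraps [15], [16]. Expressing the law of an estimator through the Jacobian of its estimating equation is also classical [17]. For a general game, that Jacobian determinant is a polynomial in the weights whose coefficients have mixed signs. We control it with the rank argument of Croot, Lev and Pach [18], made quantitative by a standard trace inequality [19]. Taking differences of points of a cube comes from the partial coloring method [20].

## III. Preliminaries

There are $N$ players. Player $i$ chooses $x_i$ in a nonempty compact convex set $\mathcal X_i\subset\mathbb R^n$. Write $\mathcal X=\prod_i\mathcal X_i$ and $d=Nn$. A parameter $\theta\in\Theta$ has an unknown law $\mathbb P$. Player $i$ has a cost $f_i(x;\theta)$ and finitely many constraints $h_i(x;\theta)\le0$.

**Assumption 1.** The functions $f_i$ and $h_i$ are measurable on $\mathbb R^d\times\Theta$, continuous in $x$, and convex in $x_i$. Moreover, $|f_i|\le D$ on $\mathcal X\times\Theta$ for some $D>0$.

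The expected costs and the violation probability are
$$\bar f_i(x)=\mathbb E f_i(x;\theta),\qquad V(x)=\mathbb P\{h_i(x;\theta)\not\le0\text{ for some }i\}.$$
A *generalized Nash equilibrium* (GNE) is a feasible profile at which no player has a feasible deviation of lower cost.

Throughout, $[S]=\{1,\dots,S\}$, and $C,c>0$ denote absolute constants whose values may change. The least-norm selections used below are measurable by the standard selection theorems.

## IV. Weighted Scenario Game Problem

Let $\theta^1,\dots,\theta^S$ be independent samples from $\mathbb P$. Given weights $w_j>0$, player $i$ solves
$$\min_{x_i\in\mathcal X_i}\ \frac1S\sum_{j=1}^S w_jf_i(x;\theta^j)\quad\text{s.t.}\quad h_i(x;\theta^j)\le0,\quad j\in[S].\tag{1}$$
The game of [1] has $w_j=1$. We consider two classes of games, and in each we specify a set $\mathcal E$ of equilibria.

**Assumption 2 (monotone games).** All players have the same constraint function $h_i=h$, which is convex in $x$. The set $\mathcal H=\{x\in\mathcal X:h(x;\theta^j)\le0,\ j\in[S]\}$ is almost surely nonempty. The pseudogradient $F(x;\theta)=[\nabla_{x_i}f_i(x;\theta)]_{i=1}^N$ exists and is continuous and monotone on $\mathbb R^d$.

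Local constraints are covered by stacking them in $h$. The *variational equilibria* are the points $x\in\mathcal H$ satisfying
$$\Big\langle\sum_jw_jF(x;\theta^j),\,y-x\Big\rangle\ge0\quad\text{for all }y\in\mathcal H.$$
They are GNEs of (1), and they form a nonempty compact convex set [21]. Under Assumption 2, $\mathcal E$ consists of the one of least norm, and we put $K=1$.

For the second class, let $B_i$ be the set of player $i$'s scalar constraint functions that are active at $x$. Repeated copies of a function are counted once. Call a GNE $x\in\operatorname{int}\mathcal X$ *regular* if, for some multipliers $\lambda\ge0$,
$$\sum_jw_j\nabla_{x_i}f_i(x;\theta^j)+\sum_{\phi\in B_i}\lambda_{i,\phi}\nabla_{x_i}\phi(x)=0,\qquad \phi(x)=0\quad(i\in[N],\ \phi\in B_i),\tag{2}$$
and the Jacobian of (2) in $(x,\lambda)$ is nonsingular.

**Assumption 3 (smooth games).** The functions $f_i$ and $h_i$ are $C^2$ in $x$. For every list of at most $S$ scenarios and all positive weights, the game has at most $K$ regular equilibria, where $K\ge1$.

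Under Assumption 3, $\mathcal E$ is the set of all regular equilibria of (1). Monotonicity is not required, and the constraints may differ between players. If equilibria are unique, as is assumed in [5], then $K=1$.

**Running Example.** Each $\mathcal X_i$ is the closed unit disk. Put $\pi(s)=(s,2)/\sqrt{s^2+4}$. For compact $T\subset\mathbb R$, let $\mathcal C(T)$ be the convex hull of $\pi(T)$ and the centered disk of radius $1/2$. Points of the unit circle are extreme points of the unit disk, so $\pi(s)\in\mathcal C(T)$ exactly when $s\in T$. Player $i$ has cost and constraint
$$f_i(x;\theta)=\tfrac12\|x_i-(c_i(\theta),2)\|^2,\qquad x_i\in\mathcal C(T_i(\theta)),$$
with $c_i(\theta)\in[0,1]$. The constraint function is the gauge of $\mathcal C(T_i(\theta))$ minus one. It is convex and strictly negative at the origin. The game is strongly monotone and satisfies Assumptions 1 and 2.

Let $s_i=\sum_jw_jc_i(\theta^j)/\sum_jw_j$. If $s_i\in T_i(\theta^j)$ for all $j$, then player $i$ plays $\pi(s_i)$ at equilibrium. This action violates a new scenario $\theta$ exactly when $s_i\notin T_i(\theta)$.

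## V. Sample Complexity of Weighted Scenario Games

A sample average can encode the whole sample, and convex constraints can read that code.

**Proposition 1.** There is an instance of the running example with $N=1$ such that, with equal weights, the equilibrium $x^S$ almost surely satisfies $V(x^S)=1$ for all sufficiently large $S$.

All proofs are given in the Appendix. The following weights prevent this behavior. They are drawn independently of the scenarios.

> **Algorithm 1: Scenario weights**
>
> **Input:** $S$, $d$, and a perturbation size $\eta\in(0,1]$.
>
> 1. Put $m=300d$. Let $L\ge0$ be the least integer with $m2^L\ge S$.
> 2. Split $[S]$ as evenly as possible into $m$ batches of depth $0$. Split each batch of depth $\ell<L$ as evenly as possible into two batches of depth $\ell+1$. Empty batches are allowed.
> 3. For each batch $v$ of depth $\ell$, draw an independent factor $u_v$ uniformly from $[1-\eta2^{-\ell-2},\,1+\eta2^{-\ell-2}]$.
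> 4. **Return** $w_j=\prod_{v\ni j}u_v$ for $j\in[S]$.

Each weight, and each partial product of its factors, lies in $[1-\eta/2,\,1+\eta]$. The weights only rescale the costs of individual scenarios, so the decomposition over scenarios used in [1] is preserved.

**Theorem 1.** Suppose that Assumption 1 holds, together with Assumption 2 or Assumption 3. Draw the weights by Algorithm 1, let $\delta\in(0,1)$, and put
$$r=\frac{d\log(2/\eta)+\log K+\log(1/\delta)}{S}.$$
With probability at least $1-\delta$ over scenarios and weights, the following hold for every $x\in\mathcal E$ and every player $i$:

1. $V(x)\le Cr$.
2. $\big|\frac1S\sum_jf_i(x;\theta^j)-\bar f_i(x)\big|\le CD\sqrt r$.
3. $\bar f_i(x)\le\bar f_i(y,x_{-i})+CD\sqrt r$ for every $y\in\mathcal X_i$ with $h_i(y,x_{-i};\theta^j)\le0$ for all $j\in[S]$.

Thus, for a monotone game and fixed $\eta$, violation probability $\epsilon$ and cost accuracy $\tilde\epsilon$ are reached with
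$$S=O\Big(\big(Nn+\log\tfrac1\delta\big)\Big(\frac1\epsilon+\frac{D^2}{\tilde\epsilon^2}\Big)\Big)$$
scenarios. The first term has the same order as the bound of [4] for a fixed objective.

Item 3 addresses the question, left open in [1], of how well a scenario equilibrium approximates the stochastic game. It uses the true expected costs and compares against all deviations that obey the sampled constraints. It does not compare against every deviation with violation probability at most $\epsilon$.

Integrating item 1 over $\delta$ gives $\mathbb EV(x)\le Cd\log(2/\eta)/S$ for monotone games. No choice of weights in the same range has a better worst-case order.

**Proposition 2.** Let $N\ge1$, $S\ge2N$ and $\eta\in(0,1]$. There is an instance of the running example, with $d=2N$, such that every rule for choosing positive weights with $|w_j-1|\le\eta$ gives
$$\mathbb EV(x)\ge c\,\min\Big\{1,\frac{d\log(2/\eta)}S\Big\}.$$
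The rule may be randomized and may depend on the scenarios.

**Remark 1.** The order $\sqrt{d/S}$ in item 3 is also unavoidable for $S\ge d$. Take one player, $\mathcal X=[-1,1]^d$, $\theta=(k,\sigma)\in[d]\times\{\pm1\}$ and $f=-\sigma x_k$. This is agnostic classification on $d$ points, for which the lower bound is classical [22, Ch. 14].

## VI. Deleting Scenarios via the Polynomial Method

With a fixed objective, most scenarios can be deleted without changing the solution. We show that with random weights a constant fraction can be deleted in a weaker sense. The law of the solution is at most $(2/\eta)^{O(d)}$ times a mixture of laws of solutions to smaller games.

Fix an integer $p\ge1$ and put $m=150p$. The games above will use $p=2d$.

### A. Polynomials on Sections of a Cube

The first step moves from the center of a cube to a face of large codimension. It respects linear constraints and keeps a given polynomial large.

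**Lemma 1.** Let $\mathcal L\subset\mathbb R^m$ be a linear subspace of codimension at most $3p$, and let $G$ be a real polynomial of degree at most $p$. There is $v\in\mathcal L$ such that

- every coordinate of $v$ lies in $\{-1\}\cup[-1/2,1]$;
- between $m/20$ and $m/2$ coordinates equal $-1$;
- $|G(v)|\ge2^{-m}|G(0)|$.

In the application, $v$ is a relative change of batch weights, so a coordinate equal to $-1$ deletes a batch. The subspace keeps the equilibrium fixed, and $G$ is the Jacobian determinant that governs its density.

### B. The Deletion Inequality

Let $Q=\prod_{b=1}^m[1-\eta_b,1+\eta_b]$, where $0<\eta_*\le\eta_b\le1/2$. For $R,U\subset[m]$, define
$$Q_R=\{u\in[0,4]^m:u_b=0\text{ for }b\in R\},\qquad \mathcal R(U)=\{R\subset[m]\setminus U:|R|\ge m/20\}.$$
Write $\mathbb E_Q$ and $\mathbb E_{Q_R}$ for uniform averages over $u$, and put $\Gamma=128^m\eta_*^{-p}$.

**Theorem 2.** Let $a_0,\dots,a_m:\mathbb R^k\to\mathbb R^k$ be $C^1$, with $k\le p$, and let
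$$\Phi(z,u)=a_0(z)+\sum_{b=1}^mu_ba_b(z).$$
Let $\mathcal N(u,Z)$ count the points $z\in Z$ with $\Phi(z,u)=0$ and $\det\partial_z\Phi(z,u)\ne0$. For every Borel set $Z$ and every $U\subset[m]$ with $|U|\le p$,
$$\mathbb E_Q\,\mathcal N(u,Z)\le\Gamma\sum_{R\in\mathcal R(U)}\mathbb E_{Q_R}\,\mathcal N(u,Z).$$

The constant does not depend on the maps $a_b$. We can therefore pass to limits and include nonsmooth constraints.

Fix the scenarios, positive base weights, and $m=300d$ disjoint batches in $[S]$. Given $u\in[0,4]^m$, multiply the weights in batch $b$ by $u_b$. If $u_b=0$, remove both the costs and the constraints of that batch. Let $\mathcal E(u)$ be the equilibrium set of the resulting game, as defined in Section IV.

**Lemma 2.** Under the assumptions of Theorem 1, for almost every sample, every Borel set $A\subset\mathcal X$, and every $U\subset[m]$ with $|U|\le d$,
$$\mathbb E_Q|\mathcal E(u)\cap A|\le\Gamma\sum_{R\in\mathcal R(U)}\mathbb E_{Q_R}|\mathcal E(u)\cap A|.\tag{3}$$

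The equilibria on the right do not depend on the deleted scenarios, which can therefore serve as a test set. One application of (3) proves feasibility. Repeated application to smaller batches proves the two cost bounds.

## VII. Conclusion and Future Work

Random weights allow the same scenarios to serve in the costs and the constraints of a monotone game with shared convex constraints. The resulting bounds have optimal order in dimension and sample size. Our constants are large and have not been optimized, so useful numerical certificates will need a finer analysis. We also leave open whether independent weights on individual scenarios give the same rates for all monotone games.

## Appendix

We use two classical facts.

- *Zonotope formula* [23]. For a $q\times m$ matrix $A$, the volume of $A[0,1]^m$ is $\sum_{|B|=q}|\det A_B|$, where $A_B$ consists of the columns in $B$.
- *Remez inequality* [24]. If $\varphi$ is a univariate polynomial of degree at most $p$ and $E\subset[0,1]$ has measure $|E|>0$, then $\sup_{[0,1]}|\varphi|\le(4/|E|)^p\sup_E|\varphi|$.

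Empty determinants and zero-dimensional volumes equal one.

### Proof of Lemma 1

Write $\mathcal L=\ker A$, where $A$ is a $q\times m$ matrix of rank $q\le m/50$. Choose $B$ to maximize $|\det A_B|$. The volume of $A[0,1]^m$ is then at most $\binom mq|\det A_B|$.

For each pattern $\sigma\in\{0,1\}^{[m]\setminus B}$, consider the points that equal $\sigma$ outside $B$ and lie in $[0,1/2]^B$ on $B$. Their image under $A$ has volume $2^{-q}|\det A_B|$. Summing over $\sigma$, we find a point that belongs to at least
$$2^{m-2q}\Big/\binom mq\ge2^{0.81m}$$
of these images. Here we used $\binom mq\le2^{0.15m}$. Choose one preimage for each such pattern.

Keep the largest class of preimages whose patterns have the same number of ones. This loses a factor of at most $m+1\le2^{0.05m}$. A Hamming ball of radius $m/10$ contains at most $2^{0.47m}$ patterns. Greedy selection therefore gives a set $Y$ of at least $2^{0.29m}$ preimages whose patterns are pairwise more than $m/10$ apart.

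For distinct $y,y'\in Y$, the difference $y-y'$ lies in $\mathcal L$. Its coordinates in $B$ lie in $[-1/2,1/2]$. Its other coordinates lie in $\{-1,0,1\}$, with equally many of each sign and more than $m/20$ of each. So every such difference has the first two required properties.

We may assume that $G(0)\neq0$. Define the $Y\times Y$ matrix
$$M_{yy'}=G(y-y')/G(0).$$
Its diagonal entries equal one. Expanding in monomials of $y$ shows that its rank is at most
$$\varrho=\binom{m+p}{p}\le(151e)^p\le2^{0.06m}\le|Y|/2.$$
Let $\mu$ be the largest absolute value of an off-diagonal entry. The trace is at most the sum of the singular values, so the Cauchy–Schwarz inequality gives
$$|Y|^2=(\operatorname{tr}M)^2\le\varrho\|M\|_F^2\le\varrho\big(|Y|+|Y|^2\mu^2\big).$$
Hence $\mu^2\ge1/(2\varrho)\ge4^{-m}$. An entry attaining $\mu$ gives the required $v=y-y'$. ∎

### An integral form of Lemma 1

**Lemma 3.** Let $J$ be a polynomial on $\mathbb R^m$ of degree at most $p$. Let $a$ be a matrix with $m$ columns and at most $p$ rows, and let $|U|\le p$. For every Borel function $\gamma\ge0$ and every $\kappa>0$,
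$$\mathbb E_Q\big[|J|\,\mathbf 1_{\{|J|>\kappa\}}\,\gamma(au)\big]\le\Gamma\sum_{R\in\mathcal R(U)}\mathbb E_{Q_R}\big[|J|\,\mathbf 1_{\{|J|\ge4^{-m}\kappa\}}\,\gamma(au)\big].$$

*Proof.* Among the bases of the column space formed by columns of $a$, choose one, $a_B$, of largest volume. Write $a=a_B\tilde a$. Then $\tilde a_B$ is the identity, and every maximal minor of $\tilde a$ has absolute value at most one.

The change of variables $u\mapsto(y,u_{[m]\setminus B})$, with $y=\tilde au$, preserves volume. It also preserves volume on each subspace $\{u_R=0\}$ with $R\cap B=\emptyset$. Since $\gamma(au)$ depends only on $y$, it suffices to compare the two sides on each fiber $\{\tilde au=y\}$. We measure fibers in the free coordinates outside $B$.

Fix a fiber that meets $Q$. Let $u^0$ maximize $|J|$ on the intersection, and put $J_0=|J(u^0)|$. The fiber contributes at most $\eta_*^{-p}J_0$ to the left side, and nothing unless $J_0>\kappa$. Assume that $J_0>\kappa$.

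*Moving to a face.* Let $\circ$ denote the coordinatewise product. Apply Lemma 1 to
$$G(v)=J(u^0+u^0\circ v),\qquad\mathcal L=\{v:a(u^0\circ v)=0,\ v_{B\cup U}=0\}.$$
The point $u^1=u^0+u^0\circ v$ lies in the same fiber, and $|J(u^1)|\ge2^{-m}J_0$. Its zero set $R$ belongs to $\mathcal R(U)$ and misses $B$. Its other coordinates lie in $[1/4,3]$.

*Volume around $u^1$.* Let
$$T=\{t:\tilde at=0,\ t_R=0,\ \|t\|_\infty\le1/4\}.$$
Then $u^1+T$ lies in the intersection of the fiber with $Q_R$. The cube $\{t_R=0,\|t\|_\infty\le1/4\}$ has volume at least $2^{-m}$. By the zonotope formula, its image under $\tilde a$ has volume at most $2^m$. Some fiber of this cube therefore has measure at least $4^{-m}$. By symmetry and the Brunn–Minkowski inequality, the central fiber is the largest. Thus $T$ has measure at least $4^{-m}$.

*Size of $J$ on that volume.* For $t\in T$, apply the Remez inequality to $s\mapsto J(u^1+st)$. The set of $s\in[0,1]$ with $|J(u^1+st)|<16^{-p}|J(u^1)|$ has measure at most $1/4$. Hence at least half of the values $s\in[1/2,1]$ satisfy
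$$|J(u^1+st)|\ge16^{-p}2^{-m}J_0\ge2\cdot4^{-m}J_0.\tag{4}$$
By Fubini's theorem, a single $s\in[1/2,1]$ satisfies (4) for at least half of $T$. The corresponding points $u^1+st$ have measure at least $8^{-m}/2$.

The integral of $|J|\mathbf 1_{\{|J|\ge4^{-m}\kappa\}}$ over the fiber in $Q_R$ is therefore at least $32^{-m}J_0$. The uniform density on $Q_R$ is at least $4^{-m}$. So this fiber contributes at least $128^{-m}J_0$ to the sum on the right. ∎

### Proof of Theorem 2

Put $J(z,u)=\det\partial_z\Phi(z,u)$. For fixed $z$, this is a polynomial in $u$ of degree at most $p$.

First let $Z$ be compact, and let $Z_s$ be its closed $s$-neighborhood. For $\kappa,s>0$, define
$$n_1(u,\xi)=\#\{z\in Z_s:\Phi(z,u)=\xi,\ |J(z,u)|>\kappa\},$$
$$n_2(u,\xi)=\#\{z\in Z_s:\Phi(z,u)=\xi,\ |J(z,u)|\ge4^{-m}\kappa\}.$$
Let $\xi$ be uniform on the centered ball of radius $\tau$, with density $\gamma_\tau$. The area formula gives
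$$\mathbb E_\xi\,n_1(u,\xi)=\int_{Z_s}|J(z,u)|\,\mathbf 1_{\{|J|>\kappa\}}\,\gamma_\tau(\Phi(z,u))\,dz,$$
and similarly for $n_2$. At each $z$, apply Lemma 3 with $a=[a_1(z),\dots,a_m(z)]$ and $\gamma=\gamma_\tau(a_0(z)+\cdot)$. Integration over $Z_s$ yields
$$\mathbb E_Q\mathbb E_\xi\,n_1\le\Gamma\sum_{R\in\mathcal R(U)}\mathbb E_{Q_R}\mathbb E_\xi\,n_2.\tag{5}$$

We now let $\tau\to0$. By the inverse function theorem, each zero in $Z$ with $|J|>\kappa$ persists for small $\xi$. Thus $\liminf_{\xi\to0}n_1(u,\xi)$ is at least the number $\mathcal N_\kappa(u,Z)$ of such zeros.

At the points counted by $n_2$, the inverse Jacobians are uniformly bounded. Also, $\partial_z\Phi$ is uniformly continuous on compact sets. For given $(u,\xi)$, these points are therefore separated by a positive distance that does not depend on $(u,\xi)$. It follows that $n_2$ is bounded and that $\limsup_{\xi\to0}n_2(u,\xi)\le n_2(u,0)$.

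Apply Fatou's lemma to the left side of (5) and its reverse form to the right side. Then let $s\to0$, using bounded convergence. We obtain
$$\mathbb E_Q\,\mathcal N_\kappa(u,Z)\le\Gamma\sum_{R\in\mathcal R(U)}\mathbb E_{Q_R}\,\mathcal N(u,Z).$$
As a function of $Z$, the left side is a locally finite Borel measure. Inner regularity extends the inequality to all Borel sets. Finally, let $\kappa\to0$. ∎

### Proof of Lemma 2

Let $w_j(u)$ be the modified weights. They are affine in $u$.

*Under Assumption 2.* Let $\Pi_0$ be the projection onto $\mathcal X$, and let $\Pi_j$ be the projection onto $\{x:h(x;\theta^j)\le0\}$. For $\rho,t>0$, put
$$F_\rho(x)=\rho x+\sum_jw_j(u)F(x;\theta^j),$$
$$\Psi(x,u)=F_\rho(x)+\frac1t\Big(x-\Pi_0x+\sum_jw_j(u)(x-\Pi_jx)\Big).$$
This map is affine in $u$. For $u\ge0$, it is continuous and $\rho$-strongly monotone in $x$. Convolve it in $x$ with a smooth, compactly supported probability density. The resulting map $\Phi$ is smooth and $\rho$-strongly monotone, so it has exactly one zero, which is nondegenerate. Theorem 2 gives (3) for the laws of these zeros.

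An inequality between finite measures is preserved under weak convergence. It therefore suffices to take the following three limits, in order, for each fixed $u$.

First, shrink the mollifier. If $x_t$ is the zero of $\Psi$, then the zero of $\Phi$ is within $\|\Phi(x_t,u)\|/\rho$ of $x_t$. This bound tends to zero.

Second, let $t\to0$. For any $y$ feasible for the retained scenarios, monotonicity and the projection inequality give
$$0\ge\langle F_\rho(y),x_t-y\rangle+\rho\|x_t-y\|^2+\frac1t\Big(\|x_t-\Pi_0x_t\|^2+\sum_jw_j(u)\|x_t-\Pi_jx_t\|^2\Big).$$
So $x_t$ is bounded. Every limit point $x$ is feasible for the retained scenarios and satisfies $\langle F_\rho(y),y-x\rangle\ge0$ for all such $y$. By Minty's lemma, $x$ is the unique solution of the variational inequality for $F_\rho$.

Third, let $\rho\to0$. These Tikhonov solutions converge to the least-norm variational equilibrium [21, Sec. 12.2].

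*Under Assumption 3.* If the Jacobian of (2) is nonsingular, its columns for $\lambda$ are independent. These columns are supported in $d$ rows. Hence there are at most $d$ active constraints, and $\lambda$ is determined by $x$ and the weights.

Fix a possible active set $B=(B_i)_i$ with at most $d$ members. System (2) is affine in $u$ and has at most $2d$ unknowns. Let $Z_B$ consist of the pairs $(x,\lambda)$ such that $\lambda\ge0$ and $x\in A\cap\operatorname{int}\mathcal X$ is feasible for all $S$ scenarios, with active set exactly $B$.

For each member of $B$, choose a scenario that supplies it, and add that scenario's batch, if it has one, to $U$. The enlarged set $U_B$ has at most $2d$ elements. Apply Theorem 2 to $Z_B$ and $U_B$, and sum over $B$.

The left sides add up to $\mathbb E_Q|\mathcal E(u)\cap A|$. On the right, almost every $u\in Q_R$ is positive outside $R$, so the constraints in $B$ are retained. Each counted zero is a KKT point of the smaller game, with active set $B$. By convexity in each player's variable, it is a regular equilibrium. Distinct counted zeros give distinct points $x$, which proves (3). ∎

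### Proof of Theorem 1

Put $\delta'=\delta/(2N+1)$. We bound $2N+1$ failure events by $\delta'$ each. Since $N\le d$, we have $\log(1/\delta')\le CSr$. By enlarging $C$, we may assume that $S\ge m$ and $r\le1$. Define
$$\Gamma_t=128^m(2^{t+2}/\eta)^{2d},\qquad t=0,1,\dots$$

**Feasibility.** Condition on the scenarios and on all factors except those of depth zero. Apply Lemma 2 to the depth-zero batches, with $U=\emptyset$ and
$$A=\{x:V(x)>\epsilon\text{ and }x\text{ satisfies all }S\text{ scenarios}\}.$$
Then take expectations over the conditioned variables.

Each $R\in\mathcal R(\emptyset)$ contains at least $(m/20)\lfloor S/m\rfloor\ge S/40$ scenarios. The corresponding smaller game has at most $K$ selected equilibria, and they are independent of those scenarios. A fixed point with $V(x)>\epsilon$ satisfies all of them with probability at most $e^{-\epsilon S/40}$. Therefore
$$\Pr\{V(x)>\epsilon\text{ for some }x\in\mathcal E\}\le\Gamma_0\,2^mKe^{-\epsilon S/40}.$$
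For $\epsilon=Cr$, this is at most $\delta'$.

**Best responses.** Fix a player $i$. If $x$ is feasible for the scenarios in $I\subset[S]$, let $y_I(x)$ be the least-norm minimizer of $\bar f_i(\cdot,x_{-i})$ over $\mathcal X_i$, subject to player $i$'s constraints from $I$. Write $y(x)=y_{[S]}(x)$.

Consider the points of $\mathcal X_i$ that are lexicographically better than $y(x)$, first in cost and then in norm. They form a convex set that misses the intersection of the $S$ constraint sets. That intersection is nonempty. By Helly's theorem, the better points already miss the intersection of at most $n$ constraint sets. Let $I_0(x)$ be the first such index set in a fixed order. Then
$$y_I(x)=y(x)\quad\text{whenever }I\supset I_0(x).\tag{6}$$

We treat items 2 and 3 together, with the following choices.

- For item 2, put $g(x,y;\theta)=f_i(x;\theta)/D$ and $\omega_j=1$.
- For item 3, put $g(x,y;\theta)=[f_i(x;\theta)-f_i(y,x_{-i};\theta)]/(2D)$ and $\omega_j=w_j$.

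In both cases $|g|\le1$. Let $\bar g$ be its expectation over $\theta$. We show that, with probability at least $1-\delta'$, every $x\in\mathcal E$ satisfies
$$\Big|\sum_j\omega_j\big[g(x,y(x);\theta^j)-\bar g(x,y(x))\big]\Big|\le CS\sqrt r.\tag{7}$$

**Queues of batches.** Start with the $m$ batches of depth zero in a queue. A step has two parts. First remove any $m/20$ batches. Then take the first $m/20$ remaining batches off the front and append their children, in order, at the back. Stop as soon as the queue contains a batch of depth $L$.

The queue always consists of $m$ disjoint batches, ordered by depth, and their depths differ by at most one. At most $2^{mt}$ queues can be reached in $t$ steps. Every batch leaves within 20 steps, so after $t$ steps all depths lie between $\lfloor t/20\rfloor$ and $t$.

A batch of depth $\ell$ has at most $\lceil S/(m2^\ell)\rceil$ elements. A queue that has not stopped after $t$ steps therefore contains at most
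$$s_t=4S\,2^{-t/20}$$
scenarios. A stopped queue contains at most $2m$ scenarios.

**One queue.** Fix a queue that is reachable in $t$ steps and has not stopped. For a batch $v$ in it, define
$$\Delta_v(x,y)=\sum_{j\in v}\omega'_j\big[g(x,y;\theta^j)-\bar g(x,y)\big],$$
where $\omega'_j=1$ for item 2 and $\omega'_j=w_j/u_v$ for item 3. These coefficients lie in $[0,2]$ and do not depend on the factors of the queued batches.

Let $U(x)$ be the set of queued batches that meet $I_0(x)$, so that $|U(x)|\le d$. Given $b_t>0$, let $A$ be the set of points $x$ that are feasible for all scenarios and satisfy
$$\sum_{v\in R}|\Delta_v(x,y(x))|>b_t\quad\text{for every }R\in\mathcal R(U(x)).$$
Condition on the scenarios and on the factors of all batches outside the queue. This fixes $A$. Partition $A$ by the value of $U(x)$, apply Lemma 2 to each part, and sum. Taking expectations gives
$$\Pr\{\mathcal E\cap A\ne\emptyset\}\le\Gamma_t\sum_{R\in\mathcal R(\emptyset)}\mathbb E\,\mathbb E_{Q_R}\,\#\Big\{x\in\mathcal E(u):\sum_{v\in R}|\Delta_v(x,y_{I(R)}(x))|>b_t\Big\}.$$
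Here $I(R)$ is the set of scenarios outside the batches in $R$. We replaced $y(x)$ by $y_{I(R)}(x)$ using (6), since $R$ misses $U(x)$ in each term supplied by Lemma 2.

For fixed $R$, condition on everything except the scenarios in $R$. This fixes the coefficients $\omega'_j$ and the at most $K$ pairs $(x,y_{I(R)}(x))$. For each pair, $\sum_{v\in R}|\Delta_v|$ is a maximum of at most $2^m$ signed sums. Each such sum has at most $s_t$ independent centered terms, each with range of length at most $4$. Hoeffding's inequality, summed over $R$, gives
$$\Pr\{\mathcal E\cap A\ne\emptyset\}\le\Gamma_t\,4^mK\exp\big(-b_t^2/(8s_t)\big).$$

**All queues.** Choose
$$b_t^2=8s_t\log\frac{2^{m(t+2)}\,2^{t+1}\,\Gamma_tK}{\delta'}\le C(t+1)\,2^{-t/20}S^2r.$$
Sum the preceding probability over all $t$ and all reachable queues that have not stopped. With probability at least $1-\delta'$, the set $\mathcal E$ misses every corresponding set $A$.

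On this event, fix $x\in\mathcal E$ and run the queue. At step $t$, some set $R$ of at least $m/20$ queued batches satisfies $\sum_{v\in R}|\Delta_v(x,y(x))|\le b_t$. Remove $m/20$ of them. The removed batches and the final queue partition $[S]$. Since $u_v\le5/4$, the left side of (7) is at most
$$\frac54\sum_{t\ge0}b_t+8m\le CS\sqrt r.$$
This proves (7).

Item 2 follows at once. For item 3, the point $y(x)$ is a feasible deviation in (1), and $x$ is a GNE. Thus $\sum_jw_jg(x,y(x);\theta^j)\le0$. Since $\sum_jw_j\ge S/2$, inequality (7) gives $\bar g(x,y(x))\le C\sqrt r$. Item 3 follows because $y(x)$ minimizes the expected cost over the deviations in question. ∎

### Proof of Proposition 1

Choose a Cantor set $\Theta\subset[0,1]$ that is linearly independent over $\mathbb Q$ [25, Sec. 19]. Let $\mathbb P$ be a nonatomic law on $\Theta$, with mean $\bar\theta$. In the running example, put $c_1(\theta)=\theta$ and
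$$T_1(\theta)=\{\bar\theta\}\cup\bigcup_{k\ge1}\Big\{s=\frac{\theta+\vartheta_2+\dots+\vartheta_k}{k}:\ \vartheta_2,\dots,\vartheta_k\in\Theta,\ |s-\bar\theta|\le k^{-1/3}\Big\}.$$
The graph of $T_1$ is compact, because the pieces with large $k$ approach $\bar\theta$. The constraint function is therefore measurable.

Let $s$ be the sample mean. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $|s-\bar\theta|\le S^{-1/3}$ for all large $S$. Then $s\in T_1(\theta^j)$ for every $j$, so $x^S=\pi(s)$. Also, $s\ne\bar\theta$ almost surely.

Suppose that $s\in T_1(\theta)$ for some $\theta\in\Theta$ outside the sample. Then
$$\frac{\theta+\vartheta_2+\dots+\vartheta_k}{k}-\frac{\theta^1+\dots+\theta^S}{S}=0$$
is a rational relation in which $\theta$ has a positive coefficient. This contradicts linear independence. So $x^S$ violates every unsampled scenario, and $V(x^S)=1$. ∎

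### Proof of Proposition 2

First suppose that $\eta\le10^{-6}$. Put
$$t=\min\big\{\lfloor\tfrac16\log_{10}(1/\eta)\rfloor,\ \lfloor S/N\rfloor\big\},\qquad\beta=10^{-4t}.$$
Let $\mathcal M$ be the set of nonnegative integer vectors $\nu\in\mathbb Z^t$ with $\|\nu\|_1\le8t$. It has $\binom{9t}{t}\le25^t$ elements.

If $\alpha$ is uniform on $[0,1]^t$ and $z$ is a nonzero integer vector, then $|\langle\alpha,z\rangle|\le2\beta$ with probability at most $4\beta$. Since $2\beta\cdot625^t<1$, we can fix $\alpha$ so that the numbers $\langle\alpha,\nu\rangle$, for $\nu\in\mathcal M$, are pairwise more than $2\beta$ apart.

Let $\theta$ take each value $(i,k)\in[N]\times[t]$ with probability $1/S$, and a null value otherwise. For $\theta=(i,k)$, put $c_i(\theta)=\alpha_k$ and
$$T_i(\theta)=\{s:|Ss-\langle\alpha,\nu\rangle|\le\beta\text{ for some }\nu\in\mathcal M\text{ with }\nu_k\ge1\}.$$
In all other cases, put $c_i(\theta)=0$ and $T_i(\theta)=[0,1]$.

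Let $\nu^i_k$ count the occurrences of $(i,k)$ in the sample. Each normalized weight $Sw_j/\sum_lw_l$ is within $4\eta$ of one. Hence, if $\nu^i\in\mathcal M$,
$$|Ss_i-\langle\alpha,\nu^i\rangle|\le32t\eta\le\beta.$$
By the choice of $\alpha$, we then have $s_i\in T_i((i,k))$ exactly when $\nu^i_k\ge1$. So player $i$ plays $\pi(s_i)$ and violates every unsampled scenario $(i,k)$.

Markov's inequality gives $\Pr\{\nu^i\notin\mathcal M\}\le1/8$. Also, $\Pr\{\nu^i_k=0\}=(1-1/S)^S\ge1/4$. Each of the $Nt$ scenarios is therefore violated with probability at least $1/8$. Thus $\mathbb EV(x)\ge Nt/(8S)$, which is the claimed bound.

If $\eta>10^{-6}$, use the same distribution with $t=1$. Put $c_i=0$ and $T_i((i,1))=\emptyset$, and keep $T_i=[0,1]$ otherwise. Player $i$ then violates $(i,1)$ whenever it is unsampled. So $\mathbb EV(x)\ge N/(4S)$, which suffices because $\log(2/\eta)$ is bounded in this range. ∎
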